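# When Does “Meaningful” Mean “Clustered”?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Beyer, Goldstein, Ramakrishnan and Shaft [4] regard a nearest neighbor (NN) query as meaningful if enlarging the query sphere by a factor $c=1+\varepsilon$ brings in few additional points. We call $c$ the *contrast*. They showed that many high-dimensional workloads have no contrast. The exceptions they identified are near-duplicate queries, clustered data, and data of low underlying dimension, and they suggested that indexing might succeed on such workloads.

This leaves a converse question: *Given an arbitrary dataset, can it be divided into clusters so that the answer to every meaningful query lies in a few of them?* We answer it as follows.

- We show that in Euclidean space, contrast greater than $\sqrt5$ forces a clustering. Every dataset has a partition such that a bounded number of parts holds nearly all of any meaningful answer of a given size. The bound is independent of the dimension, the dataset size and the answer size, and no distribution is assumed.

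- We determine exactly how much the clusters must overlap at lower contrast. For every $c>\sqrt3$, the necessary and sufficient number of copies of a point is
$$\left\lfloor \frac{2}{c^2-3}\right\rfloor+1 .$$
For $c\le\sqrt3$, polynomially many copies can be necessary.

- We show that retrieving the *whole* answer with bounded replication is possible above $\sqrt5$ and impossible below it.

- We construct meaningful workloads of constant contrast, with IID data and independent queries, on which no layout within a given polynomial size does much better than a linear scan. This answers the main open question of Goswami, Jacob and Pagh [8].

In summary, meaningful queries imply cluster structure only when the contrast passes a sharp threshold. Below it there are meaningful workloads of a kind not described in [4].

## 2 On the Significance of Contrast

Suppose that two query spheres of radius $r$, centered at $q$ and $q'$, share a data point $y$. Let $z$ be another point of the second sphere. The path $q,y,q',z$ has three steps of length at most $r$. If $c>3$, the second answer therefore lies inside the first enlarged sphere, and the two answers can be stored together.

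In Euclidean space, most such paths cannot be straight. Three orthogonal steps cover squared distance $3r^2$. If $t+1$ queries share $y$, they can do somewhat better by surrounding $y$ in a regular simplex, which gives $(3+2/t)r^2$. We will show that they can do no better on average, even with unequal radii and off-center answers. We then turn this local fact into a single clustering that serves all meaningful queries.

We measure cost as in the indexability model [11]. A layout stores copies of data points and may depend on the dataset in any way. A query is charged for the clusters or pages it reads, but not for locating them. Our positive results are thus about the structure and layout of data. Our negative results hold regardless of the search method.

## 3 Meaningful Queries in Euclidean Space

**Definition 1**

$X$: *A set of $n$ points in $\mathbb R^m$. Distances are Euclidean unless stated otherwise.*

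**Query** $a$: *A center $q_a\in\mathbb R^m$ and a radius $r_a>0$.*

$N_a$: *The answer, $\{x\in X:\|x-q_a\|\le r_a\}$.*

$M_a$: *The enlarged answer, $\{x\in X:\|x-q_a\|<c\,r_a\}$, where $c>1$.*

**Meaningful**: *A query is $(c,k)$-meaningful if $|M_a|\le k$. We omit $c$ and $k$ when they are fixed.*

**Cluster**: *A subset of $X$ with at most $k$ points.*

Our main result follows.

**Theorem 1** *Let $t\ge1$ be an integer, let $c^2>3+2/t$, and let $0<\eta<1$. There is a constant $C=C(c,t,\eta)$ such that, for every $X$ and $k$, some family of clusters has both of these properties:*

1. *Each point lies in at least one and at most $t$ clusters.*
2. *For every $(c,k)$-meaningful query $a$, at most $C$ clusters together contain all but at most $\eta k$ points of $N_a$.*

The proof uses three lemmas, and only the first involves geometry. There are finitely many pairs $(N_a,M_a)$, so we keep one meaningful query for each pair.

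**Definition 2** *A **piece** $S$ is a subset of a meaningful answer, recorded together with its query. We write $M(S)$ for that query's enlarged answer. Let $(Y,S_0,\dots,S_t)$ consist of a random data point and $t+1$ random pieces containing it. For $L\ge1$, this tuple is **$L$-spread** if, for each $j$,*
$$\sum_S\max_y P[S_j=S,\ Y=y]\le L/k .$$

We use three elementary facts.

**(F1)** If the tuple is $L$-spread and $D(S)$ is a set of at most $b$ points for each piece $S$, then $P[Y\in D(S_j)]\le Lb/k$.

**(F2)** Conditioning an $L$-spread tuple on an event of probability at least $1/V$ gives a $VL$-spread tuple.

**(F3)** A set of at most $\Delta k$ points contains fewer than $2\Delta/\tau$ subsets of size at least $\tau k$ whose pairwise intersections are smaller than $\tau^2k/(2\Delta)$. Indeed, by inclusion-exclusion, $s=\lceil2\Delta/\tau\rceil$ such subsets would cover more than $s\tau k/2\ge\Delta k$ points.

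**Lemma 2** *Let $c^2>3+2/t$. There is $\beta_0=\beta_0(c,t)\in(0,1)$ such that the following holds for every total order $\preceq$ on $X$ and every $L$-spread tuple. With probability greater than $1/2$, one of the sets*
$$O_{ij}=\{z\in S_j\cap M(S_i): z\preceq Y\},\qquad i\ne j,$$
*has at least $\beta_0k/L$ points.*

**Proof:** Choose $0<\theta\le1/3$ so that
$$\kappa:=\frac{(1-2\theta)c^2}{(1+\theta)^2}>3+\frac2t .$$
Let $V$ be the number of $t$-tuples of integer powers of $1+\theta$ lying in $(1/4,4)$. Put
$$\beta_0=\min\left\{\frac1{4(t+1)},\frac{\theta^2}{8V}\right\},\qquad \beta=\beta_0/L .$$
Suppose the conclusion fails, and condition on the event that every $O_{ij}$ has fewer than $\beta k$ points. The tuple is now $2L$-spread. Let $q_j$ and $r_j$ be the center and radius recorded with $S_j$.

**Step 1.** We first fix the ratios of the radii. If $r_j\le r_i/3$, every point of $S_j$ is within $r_i+2r_j\le5r_i/3<cr_i$ of $q_i$. Then $|O_{ij}|$ is the rank of $Y$ in $S_j$, so this rank is below $\beta k$. By (F1), the probability that this happens for some $j$ is at most $2(t+1)\beta_0\le1/2$.

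Round each $r_j$ up to an integer power $\rho_j$ of $1+\theta$. With probability at least $1/2$, all the ratios $\rho_i/\rho_j$ lie in $(1/4,4)$. Condition on the most likely such collection of ratios. The ratios are now constants, and the tuple is $4VL$-spread.

**Step 2.** We next choose a second point $Z_j\in S_j$ that usually precedes $Y$. For each value $S$ of $S_j$, let $F_{j,S}:[0,1)\to S$ be a nondecreasing map that carries the uniform distribution to the distribution of $Y$ given $S_j=S$. Given the tuple, choose $\xi_j$ uniformly from $F_{j,S_j}^{-1}(Y)$. Given $S_j$ alone, $\xi_j$ is uniform on $[0,1)$. Let $H$ be an independent exponential variable with mean $\theta$, and set
$$Z_j=F_{j,S_j}\big((\xi_j-H)\bmod 1\big).$$

We have $P[Z_j\succ Y]\le P[H>\xi_j]\le\theta$. The density of $H\bmod1$ is at most $2/\theta$, and $O_{ij}$ is determined by the tuple. Hence
$$P[Z_j\in O_{ij}]\le\frac2\theta\,\beta k\;\mathcal E\Big[\max_yP[Y=y\mid S_j]\Big]\le\frac{8V\beta_0}{\theta}\le\theta .$$
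So $P[Z_j\in M(S_i)]\le2\theta$, which gives $\mathcal E\|Z_j-q_i\|^2/\rho_i^2\ge\kappa$. Here and below, division by the radii takes place inside the expectation. Let $R=\sum_{i\ne j}\rho_i/\rho_j$, and note that $R\ge t(t+1)$. Then
$$\sum_{i\ne j}\mathcal E\left[\frac{\|Z_j-q_i\|^2}{\rho_i\rho_j}\right]\ge\kappa R. \tag{1}$$

**Step 3.** Put $u_j=(Y-q_j)/\rho_j$ and $u_j'=(Z_j-q_j)/\rho_j$. Both have norm at most 1. Let $v_j$ be the average of $u_j'$ over $H$ alone.

Given $S_j$, the vector $u_j$ is a function of the uniform variable $\xi_j$ on the circle $\mathbb R/\mathbb Z$. We obtain $v_j$ by multiplying the $l$-th Fourier coefficient of this function by $\zeta_l=1/(1+2\pi\mathrm i\theta l)$. Since $\operatorname{Re}\zeta_l=|\zeta_l|^2$, Parseval's identity gives
$$\mathcal E\langle u_j,v_j\rangle=\mathcal E\|v_j\|^2,\qquad\text{and so}\qquad \mathcal E\|u_j-u_j'\|^2\le2-2\,\mathcal E\|v_j\|^2. \tag{2}$$

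**Step 4.** Because $Z_j-q_i=\rho_iu_i-\rho_j(u_j-u_j')$,
$$\frac{\|Z_j-q_i\|^2}{\rho_i\rho_j}=\frac{\rho_i}{\rho_j}\|u_i\|^2+\frac{\rho_j}{\rho_i}\|u_j-u_j'\|^2-2\langle u_i,u_j-u_j'\rangle .$$
Sum over $i\ne j$ and take expectations. Write $W=\sum_j\mathcal E\|v_j\|^2$. By (2) and $\rho_j/\rho_i\ge1/4$, the first two terms contribute at most $3R-tW/2$.

In the third term we may replace $u_j'$ by $v_j$. With $u=\sum_ju_j$ and $v=\sum_jv_j$, its contribution is
$$2\sum_j\mathcal E\langle u_j,u_j-v_j\rangle-2\,\mathcal E\langle u,u-v\rangle\ \le\ 2(t+1)-2W+\tfrac12\mathcal E\|v\|^2 .$$
Since $\mathcal E\|v\|^2\le(t+1)W$, the left side of (1) is at most
$$3R+2(t+1)-\tfrac32W\le(3+2/t)R .$$
This contradicts (1). ■

The next lemma constructs one sparse graph that captures all meaningful queries. Graphs are undirected and may have loops, and $G(y)$ denotes the set of neighbors of $y$.

**Lemma 3** *Under the conditions of Theorem 1, there are $\Delta\ge1$ and $0<\sigma<1$, depending only on $c,t,\eta$, and a graph $G$ on $X$ with degrees at most $\Delta k$, such that the following holds. For every meaningful query $a$, all but at most $\eta k$ points $y\in N_a$ satisfy $|G(y)\cap M_a|\ge\sigma k$.*

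**Proof:** Put $L=4/\eta$, $\beta=\beta_0/L$ and $\alpha=\beta/(4Lt(t+1))$. Given a graph $G$, call a pair $(a,y)$ *bad* if $y\in N_a$ and $|G(y)\cap M_a|<\beta k/2$.

**Step 1.** Fix a distribution $\nu$ on meaningful queries. Let $w(y,z)=\nu\{a:y,z\in N_a\}$ and $w(y)=w(y,y)$. Join $y$ and $z$ when
$$w(y,z)>\alpha\max\{w(y),w(z)\}.$$
Since $\sum_zw(y,z)\le kw(y)$, all degrees are at most $k/\alpha$.

**Step 2.** We show that a query drawn from $\nu$ belongs, on average, to at most $2k/L$ bad pairs. Let $b(y)=\nu\{a:(a,y)\text{ is bad}\}$, and suppose that $\sum_yb(y)>2k/L$. Since $\sum_yw(y)\le k$, the set $X'=\{y:b(y)>w(y)/L\}$ satisfies $\sum_{y\in X'}b(y)\ge k/L$.

Choose $Y\in X'$ with probability proportional to $b(Y)$. Given $Y$, draw $t+1$ independent queries from $\nu$, each conditioned to form a bad pair with $Y$. Let $S_0,\dots,S_t$ be their answers. In each position, a given query $a$ and point $y$ occur together with probability at most $\nu(a)L/k$. So the tuple is $L$-spread.

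Order $X$ by nondecreasing $w$. If $z\preceq Y$ and $z\notin G(Y)$, then $w(Y,z)\le\alpha w(Y)$. Hence, for $i\ne j$,
$$P[z\in S_j\mid Y,S_i]\le w(Y,z)/b(Y)\le\alpha L .$$
It follows that $\mathcal E|O_{ij}\setminus G(Y)|\le\alpha Lk$. Also $|O_{ij}\cap G(Y)|<\beta k/2$, because the pairs are bad. By Markov's inequality, the probability that some $O_{ij}$ has at least $\beta k$ points is at most $t(t+1)\cdot2\alpha L/\beta=1/2$. This contradicts Lemma 2.

**Step 3.** We now remove the dependence on $\nu$. By the minimax theorem for finite games, there is a random graph with degrees at most $k/\alpha$ in which *each* query belongs to at most $2k/L$ bad pairs in expectation. Let $g(y,z)$ be the probability that this graph joins $y$ and $z$.

For each $a$, at most $4k/L=\eta k$ points are bad with probability at least $1/2$. Every other $y\in N_a$ satisfies $\sum_{z\in M_a}g(y,z)\ge\beta k/4$. Let $G$ join the pairs with $g(y,z)\ge\beta/8$. The remaining pairs contribute at most $\beta k/8$ to this sum. The lemma follows with $\sigma=\beta/8$ and $\Delta=8/(\alpha\beta)$. ■

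**Lemma 4** *Under the conditions of Theorem 1, there are $T=T(c,t,\eta)$ and a family $\mathcal P$ of pieces such that each point lies in at most $T$ members, and all but at most $\eta k$ points of each meaningful answer are covered by at most $T$ members.*

**Proof:** Apply Lemma 3 with $\eta/2$. Put $\tau=\eta\sigma/8$ and $\gamma=\tau^2/(2\Delta)$. Call a nonempty piece $S$ *anchored* if there is a set $A_S\subseteq X$ such that each point of $S$ has at least $\tau k$ neighbors in $A_S$, and each point of $A_S$ has at least $\tau k$ neighbors in $S$. Let $\mathcal P$ be a maximal family of anchored pieces whose pairwise intersections are smaller than $\gamma k$.

**Step 1.** We prove the covering property. Let $D\subseteq N_a$ have more than $\eta k$ points. The bipartite graph of adjacent pairs in $D\times M_a$ has at least $4\tau k^2$ edges and at most $2k$ vertices. Repeatedly deleting vertices of degree below $\tau k$ removes at most $2\tau k^2$ edges. So $D$ contains an anchored piece.

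By maximality, some member of $\mathcal P$ contains at least $\gamma k$ points of $D$. Apply this repeatedly to the uncovered part of $N_a$. After at most $1/\gamma$ members, at most $\eta k$ points remain.

**Step 2.** We bound the overlap. Fix $z$, and apply (F3) to the sets $G(z)\cap S$ for the members $S$ with $z\in A_S$. There are fewer than $2\Delta/\tau$ such members.

Now suppose $y$ lies in $h$ members, and count the pairs $(S,z)$ with $y\in S$ and $z\in G(y)\cap A_S$. This gives $h\tau k\le\Delta k\cdot2\Delta/\tau$. Thus $T=\lceil2\Delta^2/\tau^2\rceil$ meets both requirements. ■

**Proof of Theorem 1:** Apply Lemma 4 with $\eta/2$. It remains to reduce the number of copies from $T$ to $t$. Put
$$\eta'=\frac{\eta}{2T},\qquad L=\frac T{\eta'},\qquad\beta=\frac{\beta_0}L,\qquad\lambda=\frac{\beta}{2(t+1)LT}.$$
Call two members of $\mathcal P$ *linked* if they are equal or share at least $\lambda k$ points. Each member is linked to at most $1+T/\lambda$ members. Call a point *crowded* in a subfamily if it lies in $t+1$ pairwise unlinked members of that subfamily.

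**Step 1.** We show that every nonempty $\mathcal P'\subseteq\mathcal P$ has a member with at most $\eta'k$ crowded points. Otherwise there are at least $|\mathcal P'|\eta'k/T$ crowded points. Choose $Y$ uniformly among them, and let $S_0,\dots,S_t$ be pairwise unlinked members of $\mathcal P'$ containing it. This tuple is $L$-spread. By Lemma 2, with probability greater than $1/2$ we have $|S_j\cap M(S_i)|\ge\beta k$ for some $i\ne j$.

On the other hand, for a fixed member $S$, at most $T/\beta$ members have at least $\beta k$ points in $M(S)$. Those not linked to $S$ cover at most $T\lambda k/\beta$ points of $S$. By (F1), the event above has probability at most $(t+1)LT\lambda/\beta=1/2$, a contradiction.

**Step 2.** Remove members one at a time using Step 1, and reverse the order of removal. This lists $\mathcal P$ as $P_1,P_2,\dots$ so that at most $\eta'k$ points of $P_l$ are crowded in $\{P_1,\dots,P_l\}$.

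Each point now visits the members containing it, in this order. It *joins* a member if it has so far joined fewer than $t$ members, none of them linked to the present one. Let $U_l$ be the set of points that join $P_l$. The clusters are the sets $U_l$, together with a singleton for each point that joins nothing. Property 1 holds by construction.

**Step 3.** Suppose $y\in P_l$ joins no member linked to $P_l$. Then it had already joined $t$ earlier members, which together with $P_l$ are pairwise unlinked. So $y$ is crowded in $\{P_1,\dots,P_l\}$.

Hence the clusters of the members linked to $P_l$ cover all but at most $\eta'k$ points of $P_l$. A meaningful query reads these clusters for each of its at most $T$ pieces. It reads at most $C=T(1+T/\lambda)$ clusters and misses at most $\eta k/2+T\eta'k=\eta k$ points. ■

### 3.1 Applicability of the Result

**Nearest neighbor queries.** Suppose that the sphere through the $k_0$-th nearest neighbor, enlarged by the factor $c$, holds at most $Kk_0$ points. Apply Theorem 1 with $k=Kk_0$ and with $\eta/K$ in place of $\eta$. All but an $\eta$ fraction of the $k_0$ nearest neighbors then lie in $C$ clusters. The parameter choices above make $C$ polynomial in $K/\eta$ for fixed $c$ and $t$.

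**Disk layout.** Writing the clusters one after another gives a file of at most $tn$ entries. With $B$ points per page, a query reads at most $C$ sequential runs of at most $k/B+2$ pages each. For $c>\sqrt5$, the file is just a reordering of the dataset.

**Other metrics.** For $1\le p\le2$, the distance $\|x-y\|_p^{p/2}$ embeds isometrically in Hilbert space [15]. Theorem 1 therefore holds in $L_p$ when $c^p>3+2/t$.

## 4 Meaningful Workloads That Need Replication

We now show that the condition in Theorem 1 cannot be weakened for any $t$.

**Theorem 5** *Let $t\ge1$ and let $k\ge4$ be a perfect square. There are a Euclidean dataset of $n=k(t+1)^{k-1}$ points and a set of queries of radius 1 with these properties:*

1. *Each query has $k$ points at distance 1 and all other points at distance at least $\sqrt{3+2/t}$.*
2. *If a family of clusters has total size at most $Rn$ and each query reads at most $C$ clusters, the average fraction of the answer retrieved is at most*
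$$\frac R{t+1}+\frac{2C}{\sqrt k}.$$

**Proof:**

**Step 1.** Let $\Sigma\subset\mathbb R^t$ consist of the $t+1$ vertices of a regular simplex inscribed in the unit sphere. Distinct vertices are at squared distance $2+2/t$. The query centers are the points of $\Sigma^k$. The data points are obtained from these by replacing one of the $k$ blocks by $0$.

The squared distance from a query to a data point is $1+(2+2/t)h$, where $h$ counts the other blocks in which they differ. This proves property 1. Two distinct answers share at most one point, and the answers have total size $(t+1)n$.

**Step 2.** Call an answer *heavy* for a cluster $U$ if it has at least $2\sqrt k$ points in $U$. Any $\sqrt k$ heavy answers would cover at least $2k-k/2>k$ points of $U$, so there are fewer than $\sqrt k$ of them. Each heavy answer therefore shares fewer than $\sqrt k$ points with the other heavy answers.

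When a heavy answer's query reads $U$, charge the unshared points it obtains to $U$. The total charge to $U$ is at most $|U|$. Every read, heavy or not, delivers at most $2\sqrt k$ uncharged answer points. Summing over queries and dividing by $(t+1)n=k(t+1)^k$ gives property 2. ■

Take $R=t$ and let $k$ grow. If $c^2\le3+2/t$, the conclusion of Theorem 1 fails for every $\eta<1/(t+1)$.

Alternatively, fix an integer $C$, take $k=64C^2$, and let $t$ grow. These queries are meaningful for every $c\le\sqrt3$. Retrieving even half of each answer requires $R\ge\frac14(n/k)^{1/(k-1)}$.

| Contrast | Copies per point, in the worst case |
|---|---|
| $c>\sqrt5$ | 1 |
| $2<c\le\sqrt5$ | 2 |
| $\sqrt{3+2/t}<c\le\sqrt{3+2/(t-1)}$, for $t\ge3$ | $t$ |
| $c\le\sqrt3$ | $n^{\Omega(1)}$ for each fixed $C$ |

For $L_p$, replace $\Sigma$ by the standard basis of $\mathbb R^{t+1}$. The $p$-th powers of the distances are then 1 or at least 3, for every $t$. So for $1\le p\le2$, a bounded number of copies suffices exactly when $c>3^{1/p}$.

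## 5 Retrieving the Whole Answer

Theorem 1 allows a small part of each answer to be missed. Whether this loss can be avoided is also decided by the contrast.

**Theorem 6**

*(a) Let $c>\sqrt5$ and $0<\eta<1$. There is $C=C(c,\eta)$ such that, for every $X$ and $k$, some family of clusters has each point in at most $C$ clusters and covers each meaningful answer of at least $\eta k$ points completely with at most $C$ clusters.*

*(b) For $1<c<\sqrt5$ and $\eta=1/2$, no such constant exists.*

**Proof of (a):**

**Step 1.** We show that there is $s=s(c)$ with the following property. If $s$ queries all contain $y$, and $z_j$ is any point of the $j$-th answer, then $z_j$ lies in the $i$-th enlarged answer for some $i\ne j$.

If some $r_j\le r_i/3$, this follows from the triangle inequality. Otherwise, fix $\theta>0$ and an integer $s'$ with $(1-1/s')c^2>5(1+\theta)^2$. For $s$ large enough, $s'$ of the radii lie in one interval $[r/(1+\theta),r]$. Keep only those queries.

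Let $\bar q$ be the mean of their centers, and let $v^2$ be the mean of $\|q_j-\bar q\|^2$. All the centers are within $r$ of $y$, so $v\le r$. Averaging over all pairs $(i,j)$,
$$\operatorname{mean}\|q_i-z_j\|^2=v^2+\operatorname{mean}\|z_j-\bar q\|^2\le v^2+(v+r)^2\le5r^2 .$$
If the property failed, this mean would be at least $(1-1/s')c^2r^2/(1+\theta)^2>5r^2$.

**Step 2.** Let $G(y)$ be the union of all meaningful answers containing $y$. This defines a symmetric relation. For each $z\in G(y)$, choose a meaningful query containing $y$ and $z$, and join $z$ to the other points of $G(y)$ in its enlarged answer.

The resulting graph on $G(y)$ has average degree at most $2k$. By Turán's theorem it has an independent set of size at least $|G(y)|/(2k+1)$. By Step 1 it has none of size $s$. Hence $|G(y)|\le\Delta k$, where $\Delta=3s$.

**Step 3.** Put $\gamma=\eta^2/(2\Delta)$. Among the meaningful answers with at least $\eta k$ points, choose a maximal family whose pairwise intersections are smaller than $\gamma k$. The members containing $y$ lie in $G(y)$, so by (F3) there are fewer than $2\Delta/\eta$ of them. For each member $S$, define
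$$U_S=\{y:|G(y)\cap S|\ge\gamma k\}.$$
Double counting gives $|U_S|\le\Delta k/\gamma$, and shows that each point lies in at most $2\Delta^2/(\eta\gamma)$ of these sets. By maximality, a meaningful answer with at least $\eta k$ points shares at least $\gamma k$ points with some member $S$. It is then contained in $U_S$. Splitting each $U_S$ into clusters completes the proof. ■

**Proof of (b):**

**Step 1.** Put $\alpha=c/\sqrt5$ and $b=\sqrt{1-\alpha^2}$. For a large integer $D$, let $k=2(D+1)^{\lceil5/b^2\rceil}$. Give the vertices $v\in\{0,1\}^D$ orthonormal vectors $e_v$ in additional coordinates. For each $v$, take

- a query of radius 1 centered at $(bv,\alpha e_v)$;
- a data point $y_v=(bv,0)$;
- a group of $k/2$ distinct data points $(bv,se_v)$ with $2\alpha\le s\le1+\alpha$.

The answer for $v$ contains its own group, and it contains $y_{v'}$ for all $D$ neighbors $v'$ of $v$. All other groups are at distance at least $\sqrt5\alpha=c$. The enlarged answer contains $y_{v'}$ only if $v'$ is within Hamming distance $5/b^2$ of $v$, which allows at most $k/2$ such points. So every query is meaningful and has at least $k/2$ answer points.

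**Step 2.** Suppose that a family as in (a) exists. Assign each $v$ to a cluster containing $y_{v'}$ for at least $D/C$ neighbors $v'$.

For a given cluster, let $A$ be the set of vertices assigned to it, and let $U$ be the set of $v'$ for which it contains $y_{v'}$. Then $|A|D/C\le D|U|$, so $|A\cup U|\le(C+1)k$. By the edge-isoperimetric inequality [9], a set of $h$ cube vertices contains at most $h\log_2h$ ordered adjacent pairs. Therefore
$$|A|D/C\le|A\cup U|\log_2((C+1)k).$$
Over all clusters, the sizes $|A|$ sum to $2^D$ and the sizes $|U|$ sum to at most $C2^D$. Hence $D\le C(C+1)\log_2((C+1)k)=O(\log D)$, which is false for large $D$. ■

## 6 Meaningful Workloads That Force a Near-Linear Scan

It is suggested in [4] that, for a well-separated query, the answer size can be used to choose between an index and a linear scan. At small constant contrast this is not enough. An answer can be perfectly separated and form a vanishing fraction of the data, and yet require nearly as many pages as a scan.

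Here distances are Hamming distances, and $\mathrm{DMIN}$ is the distance from the query to its nearest neighbor. The same points have contrast $(1+\varepsilon)^{1/p}$ in every $L_p$ with $p<\infty$.

**Theorem 7** *Fix an integer $A\ge1$ and $\gamma,\delta>0$ with $\gamma+\delta<1$. There are constants $\varepsilon>0$ and $\tau$ and, for infinitely many $n$, distributions $F_{\rm data}$ and $F_{\rm query}$ on $\{0,1\}^m$ with $m=O(\log n)$, such that the following holds.*

*Draw $n$ IID data points. After seeing them, choose any layout of at most $n^A$ pages, each holding at most $n^\gamma$ points. Then draw an independent query. With probability $1-o(1)$:*

1. *Between $n^{1-\gamma-\delta}$ and $n^{1-\gamma}$ points are at distance $\mathrm{DMIN}$, and all others are at distance at least $(1+\varepsilon)\mathrm{DMIN}$.*
2. *Every page holds fewer than $\tau$ of the nearest points.*

The query thus needs $\Omega(n^{1-\gamma-\delta})$ pages, while a scan of the unreplicated dataset reads about $n^{1-\gamma}$.

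**Proof:** We use two published facts.

- For every prime power $\ell$, there is a sequence of function fields over $\mathbb F=\mathbb F_{\ell^2}$ with genus $g\to\infty$ and $(\ell-1+o(1))g$ rational places [7].
- Fix a rational place $P_\infty$ and an integer $j\ge2$. Let $V_j$ be the space of functions with pole order at most $jg$ at $P_\infty$ and no other poles. Then $V_j$ has dimension $(j-1)g+1$, each of its nonzero elements has at most $jg$ zeros, and $V_iV_j\subseteq V_{i+j}$ [17, Chapter 1].

**Step 1.** We define the workload. Choose an integer $e>4/\delta$, and put
$$s=\lceil\gamma e\rceil+2,\qquad\tau=Ae+1,\qquad T=(e+1)\tau .$$
Fix a prime power $\ell>2s+5$ and write $f=\ell^2$. Take a field $K$ of large genus from the sequence, and choose $L=2(s+2)g$ rational places other than $P_\infty$. Put $h=f^g$ and $n=h^e$, so that $|V_j|=fh^{j-1}$.

A data point is a uniformly random pair $(a,b)\in V_2^T\times V_{s+2}$. A query is a uniformly random $u\in V_s^T$. They *match* if $\sum_iu_ia_i=b$.

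**Step 2.** We turn matches into distances. Use one binary coordinate for each triple $(P,\alpha,\beta)$, where $P$ is one of the $L$ places, $\alpha\in\mathbb F^T$ and $\beta\in\mathbb F$. Thus $m=Lf^{T+1}=O(\log n)$. A data point has ones at the triples $(P,a(P),b(P))$. A query has ones at all triples with $\sum_iu_i(P)\alpha_i=\beta$.

Their distance is $L(f^T+1)-2z$, where $z$ counts the chosen places at which $\sum_iu_ia_i-b$ vanishes. For a match, $z=L$ and the distance is $L(f^T-1)$. Otherwise $z\le(s+2)g=L/2$, and the distance is at least $Lf^T$. So we may take $\varepsilon=f^{-T}$.

**Step 3.** For each fixed query, the number of matches is binomial with mean $h^{e-s-1}/f$. This mean lies between $n^{1-\gamma-4/e}/f$ and $n^{1-\gamma-3/e}$, and it tends to infinity. Chebyshev's inequality gives statement 1.

**Step 4.** We show that the data points are in general position. An affine subspace of $K^T$ of dimension $d$ projects injectively onto some $d$ coordinates. It therefore contains at most $|V_j|^d$ elements of $V_j^T$.

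Consequently, the probability that some $\tau$ of the sampled vectors $a$ are linearly dependent over $K$ is at most
$$n^\tau|V_2|^{\tau-1-T}\le h^{e\tau+\tau-1-T}=1/h .$$
Assume from now on that this does not happen.

**Step 5.** Fix the dataset and the layout. The queries matching $\tau$ given data points lie in an affine subspace of dimension $T-\tau$. They have probability at most $|V_s|^{-\tau}\le h^{-(s-1)\tau}$.

A page holds at most $n^\gamma\le h^{s-2}$ points. So the probability that some page contains $\tau$ matches is at most
$$h^{Ae}\,h^{(s-2)\tau}\,h^{-(s-1)\tau}=1/h .$$
This proves statement 2. ■

## 7 Comparing These Results with Earlier Work

Much of the theory following [4] concerns workloads without contrast. Shaft and Ramakrishnan [16] and Pestov [12] show that broad classes of indexes perform badly on them. Durrant and Kabán [6] prove a converse to the variance condition of [4]. He, Kumar and Chang [10] relate contrast to the cost of hashing. Vecchiato and Bruch [18] relate the stability of neighborhoods to clusterability, under structural assumptions on the data.

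Separation thresholds also appear in clustering theory [2, 5]. There a well-separated clustering is assumed and the task is to find it. In Theorem 1 the answers may overlap arbitrarily, and the existence of a clustering is the conclusion.

The closest work is that of Goswami, Jacob and Pagh [8], who study approximate $k$-NN queries in the same cost model. They obtain $\lceil k/B\rceil$ reads with $O(kn)$ space for approximation factor 3 in any metric, and with polynomial space for any constant factor in Hamming space. Those bounds cover all queries. Theorems 1 and 6 cover only meaningful queries, but they return true neighbors and use linear space.

The $\Omega(k)$ lower bound of [8] for Hamming space requires an approximation factor below $1+1/(4k)$. The main open question of that paper is whether the factor can be $1+\Omega(1)$, independent of $k$. Theorem 7 shows that it can. For $k=\lceil n^{1-\gamma-\delta}\rceil$ and any factor below $1+\varepsilon$, a valid answer consists of $k$ matches and needs at least $k/\tau$ pages. The constant $\varepsilon$ must depend on the space exponent, by the upper bound in [8].

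Several ingredients of our proofs come from elsewhere. Step 4 of Lemma 2 combines the averaging behind Rankin's simplex bound [13] with an estimate in the spirit of Ball's Markov type inequality [3]. Rubinstein [14] used algebraic geometry codes to create constant distance gaps, and obtained near-linear query time bounds for approximate NN under the Strong Exponential Time Hypothesis. Goh and Hatami made a related use of point-line incidences over algebraic integers in communication complexity (see [1, Section 6]). Theorem 7 combines this gap mechanism with general position to obtain an unconditional bound on layouts.

## 8 Conclusions

We asked whether meaningful nearest neighbor queries can occur only in clustered data. In Euclidean space the answer depends on the contrast alone. Above $\sqrt5$, one partition captures nearly all of every meaningful answer of a given size. Between $\sqrt3$ and $\sqrt5$, the clusters may have to overlap, and we found the exact amount. At or below $\sqrt3$, no bounded overlap suffices. At small constant contrast, a meaningful query can cost almost as much as a linear scan.

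Three questions remain. Our clusterings depend on $k$, and we do not know whether one ordering of the data can serve all answer sizes when $c>\sqrt5$. We have not bounded the time needed to build the clusters or to locate them at query time. Finally, Theorem 6 leaves the single value $c=\sqrt5$ undecided.
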